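# Curvature Limits Gradient Cancellation in Bayesian Neural Networks, for Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Neural Networks (BNNs) have been argued to resist gradient-based attacks because posterior averaging cancels the input gradient in directions normal to the data manifold. This is known to happen on linear subspaces. We determine how far it extends to curved manifolds when the architecture and the prior can be chosen freely. For a connected manifold of normalised inputs in unknown orientation, exact cancellation is possible only in the subspace case. Arbitrarily good cancellation is possible only on curves and round spheres, at an exponential price in the tangential gradient. On every other manifold a gradient survives under every prior. For diffuse priors, its least mean square per unit of signal variance is $\frac{m}{2(m+2)}|\mathring{\mathrm{II}}|^2$, where $m$ is the dimension of the manifold and $\mathring{\mathrm{II}}$ is its trace-free second fundamental form. One sequence of infinitely wide BNNs attains this value on all manifolds. On the Veronese manifold, whose normal curvatures are below one, the value is $\frac{m^2(m-1)}{4(m+1)}$, and no prior, diffuse or not, does better.

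## 1 Introduction

Training data on a low-dimensional manifold do not directly constrain the derivatives of a network in the normal directions, and an attacker can exploit this. Carbone et al. [1] proposed that Bayesian averaging removes the problem. For each network that fits the data, they construct another with the same values on the manifold and the opposite normal gradient. They argue that an uninformative prior weights the two equally, so that the expected gradient vanishes on any smooth data manifold. In later work [2] the same authors describe this step as a conjecture, and prove it for infinitely wide BNNs when the data manifold is a subspace.

A counterexample for one prior would leave open that a different architecture, or a less informative prior, restores the cancellation. We therefore optimise over all priors. The obstruction we find is the variation of the curvature across tangent directions. Curvature that is equal in all directions can be neutralised by a nearly scale-invariant prior. The remaining curvature cannot be neutralised.

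The contributions are:

- A lower bound on the posterior mean normal gradient, uniform over priors, at every point where the curvature depends on the direction. It needs neither Gaussianity nor infinite width.
- The sharp constant for diffuse priors, and explicit BNNs attaining it on every manifold.
- The optimal rate of approximate cancellation on curves and round spheres.
- A manifold in each dimension $m\ge2$ on which the optimum over all priors is computed exactly. It is the worst manifold with its curvature bound.

**Related Work.** The closest result is the subspace theorem of [2]. The cancellation argument has also been applied to saliency maps [3]. Feng et al. [4] break BNNs empirically, but explicitly leave the limiting theory uncontested. Normal directions have been studied for deterministic models in [5, 6, 7], and the distance to the decision boundary under a wide network prior in [8]. We know of no earlier lower bound on posterior normal gradients that holds for all priors.

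Several ingredients are borrowed. The lower bounds combine group averaging with a Cauchy–Schwarz argument of Cramér–Rao type. The optimal priors are tapered versions of Kahane's scale decomposition of the log-correlated Gaussian field, whose conformal invariance [9] suggests the special role of round spheres. The taper is the density of least Fisher information on an interval [10], and the networks use random Fourier features [11]. The Veronese embedding is a classical extremal object for curvature inequalities [12].

## 2 Bayesian Neural Networks and Normal Gradients

Inputs are normalised to the unit sphere $S\subset\mathbb R^d$. The data manifold $M\subset S$ is smooth, compact, embedded and without boundary, of dimension $1\le m\le d-2$. At $x\in M$, let $T$ be its tangent space and $N$ the orthogonal complement of $T$ in $T_xS$. We write $\nabla$ for the gradient on $S$ and $\nabla_\perp$ for its projection onto $N$.

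A *prior* is the law of a random Lipschitz function $f:S\to\mathbb R$ that is not almost surely constant and satisfies
$$\mathbb E[\|f\|_\infty^2+\mathrm{Lip}(f)^2]<\infty .$$
This covers finite feedforward networks with Lipschitz activations and independent weights of finite variance. It also covers Gaussian processes with $C^1$ paths. A prior is *isotropic* if it is $O(d)$-invariant. For example, a dense first layer with i.i.d. centred Gaussian weights, independent of the other parameters, gives an isotropic prior. By Rademacher's theorem and Fubini's theorem, an isotropic $f$ is almost surely differentiable at each fixed point.

**The large data limit.** We let the model be well specified. The target $f$ is drawn from the prior, and the inputs $x_i$ are i.i.d. with support $M$. The labels have likelihood $e^{-\mathcal L(f(x_i),y_i)}$, either Gaussian with unit variance or logistic. Let $D_n$ be the first $n$ examples. For each label $y$, almost surely,
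$$\mathbb E[\nabla_\perp\mathcal L(f(x),y)\mid D_n]\longrightarrow \mathcal L'(f(x),y)\,G,\qquad G:=\mathbb E\big[\nabla_\perp f(x)\,\big|\,f|_M\big].\tag{1}$$
Indeed, by martingale convergence the limit is the conditional expectation given the whole sample. The sample determines $f|_M$, by continuity and the law of large numbers on small balls. Given $f|_M$, it is independent of $f$.

The factor $\mathcal L'$ is almost surely nonzero, so cancellation means $G=0$. We measure its failure by $J/V$, where
$$J=\mathbb E|G|^2,\qquad V=\mathbb E\,\mathrm{Var}_{z\sim M}f(z),$$
and $z$ is uniform on $M$. Dividing by the signal variance $V$ excludes the trivial remedy of shrinking the output. For Gaussian noise and a fresh label at $x$, the mean square of the limit in (1) is exactly $J$.

**Arbitrary priors.** A prior tailored to one known manifold can be constant along its normals. We exclude this by placing the manifold in a uniformly random orientation $Q\in O(d)$, independent of $f$. The function $\bar f=f\circ Q$ is isotropic, and conditional Jensen gives
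$$\mathbb E_Q J_f(QM,Qx)=\mathbb E\big|\mathbb E[\nabla_\perp\bar f(x)\mid Q,\bar f|_M]\big|^2\ge J_{\bar f}(M,x),\qquad \mathbb E_QV_f(QM)=V_{\bar f}(M).\tag{2}$$
Each lower bound for isotropic priors therefore holds for every prior, with all second moments averaged over the orientation. From now on priors are isotropic.

**Curvature.** Let $\mathrm{II}$ be the second fundamental form of $M$ in $S$ at $x$. The curvature vector in a unit direction $\theta\in T$ is $\kappa(\theta)=\mathrm{II}(\theta,\theta)\in N$. For uniform $\theta$, put
$$W=\frac{m^2}{4}\,\mathbb E_\theta\big|\kappa(\theta)-\mathbb E_\theta\kappa\big|^2=\frac{m}{2(m+2)}\,|\mathring{\mathrm{II}}|^2 ,$$
where $\mathring{\mathrm{II}}$ is the trace-free part of $\mathrm{II}$, with its Hilbert–Schmidt norm. For surfaces, this is a multiple of the integrand of the conformal Willmore energy.

The point $x$ is *umbilic* if $W=0$. Every point of a curve is umbilic. If $m\ge2$ and $M$ is connected, all its points are umbilic exactly when it is a round sphere [13].

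## 3 Gradient cancellation on curved data manifolds

Let $b_n$ be the contribution of the spherical harmonics of degree $n$ to $\mathbb Ef(x)^2$. A sequence of priors is *diffuse* if $b_n/\sum_{j\ge1}b_j\to0$ for each $n\ge1$. This holds, for example, when $\mathbb Ef(z)f(z')/\mathbb Ef(z)^2\to0$ for all $z\ne z'$.

The optimal priors are as follows. Let $\xi\in\mathbb R^d$ and $t\in[0,L]$ be independent, with densities
$$q(\xi)\propto(1+|\xi|^2)^{-(d+2)},\qquad \rho_L(t)=\tfrac2L\sin^2(\pi t/L).$$
Put $K(u)=\mathbb Ee^{i\langle\xi,u\rangle}$ and $K_L(u)=\mathbb E_tK(e^tu)$. Let $\Pi_L$ be the centred Gaussian prior with covariance $K_L(z-z')$. It has $C^1$ paths because $q$ has a finite sixth moment. It is the infinite-width limit of the network
$$z\mapsto\sqrt{2/n}\,\sum_{j\le n}a_j\cos\big(e^{t_j}\langle\xi_j,z\rangle+\varphi_j\big)$$
with standard Gaussian $a_j$ and uniform phases $\varphi_j$.

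**Theorem 1.** *Fix $M$ and $x\in M$.*

*(a) If $x$ is not umbilic, there is $c=c(M,x)>0$ such that every prior has $J\ge cV$.*

*(b) Every diffuse sequence of priors has $\liminf J/V\ge W$.*

*(c) As $L\to\infty$, the priors $\Pi_L$ are diffuse and have $J/V\to W$.*

Thus the infimum of $J/V$ over priors is zero precisely at umbilic points. To describe the cost of approaching it, define the steepness $\Lambda$ of a prior by $\Lambda^2=\mathbb E|\nabla f(x)|^2/V$.

**Theorem 2.** *If $\mathrm{II}\ne0$ at $x$, there is $c=c(M,x)>0$ such that every prior has*
$$J/V\ge c\,(1+\log\Lambda)^{-2}.$$
*If $M$ is a curve or a round sphere, with curvature vector $\kappa$ at $x$, then $\Pi_L$ has*
$$\log\Lambda\le L+O(1),\qquad J/V\le(\pi^2|\kappa|^2+o(1))\,L^{-2}.$$

**Corollary 1.** *Let $M$ be connected.*

1. *If $M$ is the intersection of $S$ with a linear subspace, then $G=0$ at every point under every prior.*
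2. *If $M$ is any other curve or round sphere, no prior has $J=0$ almost everywhere on $M$. However, $J/V\to0$ at every point along $\Pi_L$.*
3. *Otherwise, the infimum of $J/V$ over priors is positive at every point of a nonempty open subset of $M$.*

The first case is the subspace phenomenon of [2]: reflection in the subspace preserves the prior and $f|_M$, and negates $\nabla_\perp f(x)$. The other cases follow from the theorems, since a connected $M$ with $\mathrm{II}\equiv0$ is of the first kind.

We now state the lemmas behind the theorems. Full proofs follow the references. Fix a unit vector $\nu\in N$. Let $A$ be the symmetric operator on $T$ with quadratic form $A(\theta)=\langle\kappa(\theta),\nu\rangle$, and set
$$A_0=A-\tfrac{\operatorname{tr}A}{m}I,\qquad \alpha=\mathbb E_\theta A_0(\theta)^2,\qquad W_\nu=\tfrac{m^2}4\alpha,\qquad J_\nu=\mathbb E\langle G,\nu\rangle^2 .$$
Summing $W_\nu$ and $J_\nu$ over an orthonormal basis of $N$ gives $W$ and $J$.

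**Predicting the normal gradient from the data.** The gradient cannot cancel if some statistic of $f|_M$ is correlated with it. Let $P_n$ be the Gegenbauer polynomial of $S$, normalised by $P_n(1)=1$. Let $\Phi_n$ be a feature map with $\langle\Phi_n(z),\Phi_n(z')\rangle=P_n(\langle z,z'\rangle)$.

**Lemma 1.** *Let $\mu$ be a signed Radon measure on $M\setminus\{x\}$ with $\int|z-x|\,d|\mu|<\infty$. Define*
$$c_n=\int P_n'(\langle x,z\rangle)\langle\nu,z\rangle\,d\mu(z),\qquad v_n=\Big|\int\big(\Phi_n(z)-\Phi_n(x)\big)\,d\mu(z)\Big|^2 .$$
*Then every prior satisfies $J_\nu\sum_{n\ge1}b_nv_n\ge\big(\sum_{n\ge1}b_nc_n\big)^2$.*

A single measure works at all frequencies. At every scale, it compares the values of $f$ in directions where $M$ bends more towards $\nu$ with those where it bends less.

**Lemma 2.** *(i) If $W_\nu>0$, there is such a $\mu$ with all $c_n>0$, $c_n\to1$ and $v_n\to1/W_\nu$.*

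*(ii) If $A\ne0$, there is such a $\mu$ with all $c_n>0$, $c_n\to1$ and $v_n\le C(1+\log n)^2$.*

**Bayesian averaging over weight scales.** A normal displacement of $M$ dilates its tangent space through $\operatorname{tr}A$ and shears it through $A_0$. A prior spread over many scales is nearly insensitive to the dilation, so only the shear remains.

**Lemma 3.** *Under $\Pi_L$,*
$$\sqrt{J_\nu}\le\sqrt{W_\nu}+\frac\pi L\|A\|_{\rm op}+\varepsilon_L,\qquad \varepsilon_L\to0 .$$
*For curves and round spheres, $\varepsilon_L=O(L^{-3/2})$.*

## 4 Consequences and limitations

- The pairing of networks with opposite normal gradients in [1] cannot preserve an isotropic prior at a curved point. A measure-preserving pairing would give $G=0$, contrary to Theorem 2.
- The constant in Theorem 1(a) does not depend on the prior. The bound therefore persists as the width, the depth or the weight variance grows. By (2), it also covers uniform priors on growing cubes.
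- On curves and round spheres, reducing $\sqrt{J/V}$ to $\epsilon$ at a curved point requires steepness $e^{\Theta(1/\epsilon)}$. By isotropy, a fraction $m/(d-1)$ of $\mathbb E|\nabla f(x)|^2$ is tangential. That part is determined by the data and survives averaging.
- The bounds average over targets drawn from the prior, so exceptional targets may have $G=0$. For a Gaussian prior with $J>0$ they have probability zero, since $G$ is then Gaussian.
- If a nonnegative differentiable loss is exactly zero at $x$, its gradient vanishes for each network separately. Our results concern the factor $G$ in (1), which is where averaging acts.
- Like the theorem of [1], the results concern gradients. They do not give the success probability of an attack of finite size.

## 5 An Exactly Solvable Example

Let $m\ge2$ and $d\ge m(m+3)/2$. Identify a subspace of $\mathbb R^d$ with the trace-free symmetric $(m+1)\times(m+1)$ matrices, under the Frobenius inner product. The *Veronese manifold* is the image of the unit sphere $S^m$ under
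$$X(u)=\beta\Big(uu^\top-\frac I{m+1}\Big),\qquad\beta^2=\frac{m+1}m .$$
All its curvature vectors have length $\kappa_m=\sqrt{(m-1)/(m+1)}<1$. Here the sharp constant holds without the assumption of diffuseness.

**Theorem 3.** *At every point of the Veronese manifold,*
$$\inf_{\text{priors}}\frac JV=W=\frac{m^2(m-1)}{4(m+1)} .$$
*This is the largest value of $\inf J/V$ among all points of all $m$-dimensional data manifolds whose curvature vectors have length at most $\kappa_m$.*

The root mean square normal slope is therefore at least $m\kappa_m/2$ times the standard deviation of the signal.

For comparison, take $d=m(m+3)/2$ and a linear model with standard Gaussian weights. The data determine its weights, so there is no averaging at all, and $J/V=\dim N=(m-1)(m+2)/2$. The best prior improves on this by a factor of only $2(m+1)(m+2)/m^2$, which tends to two.

## 6 Conclusions

Exact Bayesian cancellation of normal gradients stops at subspaces, and approximate cancellation stops at curves and round spheres. Beyond them, the trace-free curvature forces a gradient that no architecture or prior removes, unless it is adapted in advance to the data manifold. It remains open which manifolds other than the Veronese admit the constant $c=W$ in Theorem 1(a), and whether a bound for all priors holds for perturbations of finite size.

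---

# Additional theory background and proofs

Constants $C$ may depend on $d$, $M$, $x$ and $\nu$, but never on the prior or on $n$, $L$, $R$.

## A Isotropic priors on the sphere

We use the following standard facts [15, 16]. On $[-1,1]$, we have $|P_n|\le1$ and
$$|P_n'|\le P_n'(1)=\frac{n(n+d-2)}{d-1}\le n^2 .$$
Hence $|\Phi_n|=1$ and $|\Phi_n(z)-\Phi_n(z')|\le n|z-z'|$.

Put $p_n(r)=P_n(1-r^2/2)$, so that $P_n(\langle z,z'\rangle)=p_n(|z-z'|)$. By [15, Theorem 7.32.2],
$$|p_n(r)|\le C(nr)^{-1/2}\qquad(0<r\le1).\tag{3}$$
Let $\zeta$ be uniform on the unit sphere of $T_xS$. Laplace's formula $P_n(\cos\vartheta)=\mathbb E(\cos\vartheta+i\zeta_1\sin\vartheta)^n$ gives
$$p_n(|u|/n)\to\mathbb E_\zeta e^{i\langle\zeta,u\rangle},\qquad\text{locally uniformly in }u\in T_xS.\tag{4}$$

By Schoenberg's theorem [14], $\mathbb Ef(z)f(z')=k(\langle z,z'\rangle)$, where $k=\sum_{n\ge0}b_nP_n$ and $b_n\ge0$. Difference quotients of $f$ at $x$ are dominated by $\mathrm{Lip}(f)$, so they converge in $L^2$. Along a great circle, their second moments are $\sum_n 2b_n(1-P_n(\cos h))/h^2$. Fatou's lemma gives $\sum b_nP_n'(1)<\infty$. Thus $k\in C^1[-1,1]$, and
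$$\mathbb E|\nabla f(x)|^2=\sum_n b_n\,n(n+d-2),\qquad \mathbb E[\partial_\nu f(x)f(z)]=k'(\langle x,z\rangle)\langle\nu,z\rangle .\tag{5}$$
Finally, $V=\sum_{n\ge1}b_n(1-|\mathbb E_{z\sim M}\Phi_n(z)|^2)$, so
$$0<V\le\sum_{n\ge1}b_n.\tag{6}$$

## B Proofs of technical results

Near the origin, $M-x$ is the graph $\{u+\phi(u):u\in T\}$ of a smooth map $\phi:T\to T^\perp\subset\mathbb R^d$. We may take $\phi$ compactly supported. It satisfies $\phi(0)=0$, $D\phi(0)=0$ and
$$\langle\nu,\phi(u)\rangle=\tfrac12\langle Au,u\rangle+O(|u|^3).$$

### Proof of Lemma 1

The variable $Z=\int(f(z)-f(x))\,d\mu(z)$ is square integrable and is a function of $f|_M$. By (5) and the expansion of $k$,
$$\mathbb E[\langle G,\nu\rangle Z]=\mathbb E[\partial_\nu f(x)Z]=\sum_{n\ge1}b_nc_n,\qquad \mathbb EZ^2=\sum_{n\ge1}b_nv_n .$$
The interchanges are justified by $\sum b_nn^2<\infty$, the bounds on $P_n'$ and $\Phi_n$, and $|\langle\nu,z\rangle|\le|z-x|$. Now apply Cauchy–Schwarz. ∎

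### Proof of Lemma 2

Choose a small $r_0\le1/2$. For $0<r\le r_0$ and unit $\theta\in T$, let $z(r,\theta)=x+s\theta+\phi(s\theta)$, where $s\in[r/2,r]$ is determined by $|z(r,\theta)-x|=r$. Uniformly in $\theta$,
$$z(r,\theta)=x+r\theta+O(r^2),\qquad\langle\nu,z(r,\theta)\rangle=\tfrac12r^2A(\theta)+O(r^3).$$
Since $|s\theta-s'\theta'|^2\ge ss'|\theta-\theta'|^2$, we also have
$$\tfrac r2|\theta-\theta'|\le|z(r,\theta)-z(r,\theta')|\le1.\tag{7}$$

*(i)* Here $m\ge2$ and $\alpha>0$. Define
$$a(r)=r^{-2}\,\mathbb E_\theta\big[A_0(\theta)\langle\nu,z(r,\theta)\rangle\big]=\frac\alpha2+O(r),\qquad\eta(r)=\frac{1-r/r_0}{a(r)},$$
and set $\eta=0$ beyond $r_0$. For small $r_0$, the function $\eta$ is bounded and $\eta(0+)=2/\alpha$. Let $\mu$ be the image under $z(\cdot,\cdot)$ of $\eta(r)A_0(\theta)\frac{dr}r\,d\theta$, where $d\theta$ is the uniform probability measure.

Since $p_n'(r)=-rP_n'(1-r^2/2)$,
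$$c_n=-\int_0^{r_0}p_n'(r)\Big(1-\frac r{r_0}\Big)dr=1-\frac1{r_0}\int_0^{r_0}p_n(r)\,dr.\tag{8}$$
This is positive because $p_n\le1$ is a nonconstant polynomial. It tends to $1$ by (3).

To evaluate $v_n$, put $U_n(r)=\mathbb E_\theta[A_0(\theta)\Phi_n(z(r,\theta))]$. As $\mathbb E_\theta A_0(\theta)=0$, we may subtract $\Phi_n(x)$ inside the expectation, which gives $|U_n(r)|\le Cnr$. By (3) and (7),
$$|U_n(r)|^2\le C(nr)^{-1/2}\,\mathbb E|\theta-\theta'|^{-1/2}.$$
The last expectation is finite for $m\ge2$. Therefore
$$|U_n(s/n)|\le C\min(s,s^{-1/4}),$$
and the right side is integrable against $ds/s$ on $(0,\infty)$.

We have
$$v_n=\iint\big\langle U_n(s/n),U_n(s'/n)\big\rangle\,\eta(s/n)\,\eta(s'/n)\,\frac{ds}s\frac{ds'}{s'} .$$
By (4) and the evenness of $A_0(\theta)$, the inner product tends to $\mathbb E_\zeta[U(s,\zeta)U(s',\zeta)]$, where
$$U(s,\zeta)=\mathbb E_\theta\big[A_0(\theta)\cos(s\langle\zeta,\theta\rangle)\big].$$
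Dominated convergence gives
$$v_n\to\frac4{\alpha^2}\Big\|\int_0^\infty U(s,\cdot)\frac{ds}s\Big\|^2_{L^2(\zeta)},\tag{9}$$
with the integral converging absolutely in $L^2(\zeta)$.

It remains to identify this integral. For $0<|\tau|\le1$ and $R\ge1$,
$$\int_0^R(\cos s\tau-1)\frac{ds}s=-\log(R|\tau|)-\gamma+\mathrm{Ci}(R|\tau|),$$
where $\gamma$ is Euler's constant. The cosine integral term is bounded by $C(1+|\log|\tau||)$ and tends to zero as $R\to\infty$.

Let $e$ be the direction of the projection of $\zeta$ onto $T$. It is defined almost surely and is uniform. Constants are annihilated by $A_0(\theta)\,d\theta$, so
$$\int_0^\infty U(s,\zeta)\frac{ds}s=-\mathbb E_\theta\big[A_0(\theta)\log|\theta_1|\big],\qquad\theta_1=\langle e,\theta\rangle .$$
Averaging over orthogonal maps of $T$ that fix $e$ replaces $A_0(\theta)$ by $A_0(e)(m\theta_1^2-1)/(m-1)$.

Now $\theta_1^2$ has law $\mathrm{Beta}(\frac12,\frac{m-1}2)$, and weighting by $m\theta_1^2$ turns this into $\mathrm{Beta}(\frac32,\frac{m-1}2)$. The mean logarithm under $\mathrm{Beta}(a,b)$ is $\psi(a)-\psi(a+b)$, where the digamma function satisfies $\psi(a+1)-\psi(a)=1/a$. Hence
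$$\mathbb E[(m\theta_1^2-1)\log|\theta_1|]=1-1/m .$$
The integral in (9) is therefore $-A_0(e)/m$, and $v_n\to4/(m^2\alpha)=1/W_\nu$.

*(ii)* Fix one $\theta$ with $A(\theta)\ne0$, and put $a(r)=r^{-2}\langle\nu,z(r,\theta)\rangle$. Define $\eta$ as before, and let $\mu$ be the image of $\eta(r)\,dr/r$ under $z(\cdot,\theta)$. Formula (8) is unchanged, and
$$\sqrt{v_n}\le C\int_0^{r_0}\min(nr,2)\frac{dr}r\le C(1+\log n).\qquad∎$$

### Proof of Lemma 3

Let $H$ be the space of functions $h(u)=\mathbb E_\xi[\hat h(\xi)e^{i\langle\xi,u\rangle}]$ with finite norm $\|h\|=\|\hat h\|_{L^2(q)}$. We call $\hat h$ the *symbol* of $h$. Up to equivalence of norms, $H$ is the Sobolev space $H^{d+2}(\mathbb R^d)$.

The functions $u_i\partial_jK$ and $u_lu_i\partial_jK$ belong to $H$. Indeed, their symbols are constant multiples of the bounded functions $\partial_i(\xi_jq)/q$ and $\partial_l\partial_i(\xi_jq)/q$.

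*Step 1: a sufficient condition.* Suppose that $\omega\in L^2(\rho_L\otimes q)$ satisfies
$$-\partial_\nu K_L(p)=\mathbb E_{t,\xi}\big[\omega(t,\xi)\,e^{ie^t\langle\xi,p\rangle}\big]\qquad\text{for all }p\in M-x.\tag{10}$$
The left side is $\mathbb E[\partial_\nu f(x)f(x+p)]$. For a finite sum $Y=\sum_j a_jf(x+p_j)$ with $p_j\in M-x$, we have $\mathbb EY^2=\mathbb E_{t,\xi}|\sum_ja_je^{ie^t\langle\xi,p_j\rangle}|^2$. Hence
$$|\mathbb E[\partial_\nu f(x)Y]|\le\|\omega\|_2\|Y\|_2 .$$
Because the prior is centred Gaussian, $\langle G,\nu\rangle$ is the projection of $\partial_\nu f(x)$ onto the closed span of such $Y$. Thus $\sqrt{J_\nu}\le\|\omega\|_2$.

*Step 2: rescaling.* Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ near the origin, with support so small that $M-x$ coincides there with the graph of $\phi$. Write $p_T$ for the projection of $p$ onto $T$. Taylor's formula gives a smooth matrix function $B_1$ with $B_1(0)=A$ and $\langle\nu,\phi(u)\rangle=\frac12\langle B_1(u)u,u\rangle$. Extend these matrices by zero on $T^\perp$, and put
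$$B(p)=\chi(p)B_1(p_T)+(1-\chi(p))\frac{2\langle\nu,p\rangle}{|p|^2}I .$$
Then $B$ and all its derivatives are bounded, and $\langle\nu,p\rangle=\frac12\langle B(p)p,p\rangle$ on $M-x$.

Since $K$ is radial, $\nabla K(u)$ is parallel to $u$. So for $p\in M-x$ and $R\ge1$,
$$-R\,(\partial_\nu K)(Rp)=g_R(Rp),\qquad g_R(u):=-\tfrac12\langle B(u/R)u,\nabla K(u)\rangle.\tag{11}$$
Define $g_\infty$ in the same way, with $B(0)=A$ in place of $B(u/R)$.

*Step 3: separating shear from dilation.* Write $e=\xi_T/|\xi_T|$. Let $h_1,F\in H$ have symbols $-\frac m2A_0(e)$ and $\frac12A(e)$ respectively, and set
$$h(u)=h_1(u)-\langle u,\nabla F(u)\rangle .$$
The symbol of $F$ is homogeneous of degree zero. Changing variables in the integral for $F(\lambda u)$ and differentiating at $\lambda=1$ shows that $-\langle u,\nabla F\rangle$ has the bounded symbol $\frac12A(e)\operatorname{div}(q\xi)/q$. Hence $h\in H$.

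We claim that $h=g_\infty$ on $T$. Let $q_T(v)$ be the density of $\xi_T$, which is smooth and radial. With $e=v/|v|$, the restrictions of $g_\infty$ and $h$ to $T$ are the Fourier integrals over $v\in T$ of
$$\tfrac12\operatorname{div}(q_TAv)\qquad\text{and}\qquad-\tfrac m2A_0(e)q_T+\tfrac12A(e)\operatorname{div}(q_Tv).$$
Both expressions equal $\frac12\big(q_T\operatorname{tr}A+A(e)\langle v,\nabla q_T\rangle\big)$, which proves the claim.

*Step 4: from the tangent space to the manifold.* Define
$$(\mathcal C_Rw)(u)=\chi(u/R)\,w\big(u-R\phi(u_T/R)\big).$$
The maps $u\mapsto u-R\phi(u_T/R)$ are diffeomorphisms with Jacobian one. Their derivatives of each positive order are bounded uniformly in $R\ge1$, and they converge smoothly to the identity on compact sets. So the operators $\mathcal C_R$ are uniformly bounded on $H$.

For $w\in C_c^\infty$, the function $\mathcal C_Rw\in H$ is continuous in $R$ and tends to $w$. By density this holds for all $w\in H$. The same argument for multiplication by the entries of $B(\cdot/R)$ shows that $g_R$ is continuous in $R$ and tends to $g_\infty$ in $H$.

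Take $w=g_\infty-h$. It vanishes on $T$, so $\mathcal C_Rw$ vanishes on $R(M-x)$. Consequently the function
$$E_R:=(g_R-g_\infty)+(w-\mathcal C_Rw)$$
satisfies
$$g_R=h+E_R\ \text{ on }R(M-x),\qquad\sup_{R\ge1}\|E_R\|<\infty,\qquad\|E_R\|\to0.\tag{12}$$

*Step 5: integrating over scales.* The density $\rho_L$ vanishes at $0$ and $L$, so
$$-\int_0^L\rho_L(t)\langle e^tp,\nabla F(e^tp)\rangle\,dt=\int_0^L\rho_L'(t)F(e^tp)\,dt .$$
Together with (11) and (12), this shows that (10) holds for
$$\omega(t,\xi)=-\frac m2A_0(e)+\frac{\rho_L'(t)}{2\rho_L(t)}A(e)+\hat E_{e^t}(\xi).$$
The first term has norm $\sqrt{W_\nu}$. Since $\int(\rho_L')^2/\rho_L=4\pi^2/L^2$, the second has norm at most $\pi\|A\|_{\rm op}/L$. The third has squared norm
$$\varepsilon_L^2=\int_0^L\rho_L(t)\|E_{e^t}\|^2dt,$$
which tends to zero by (12) and $\rho_L\le2/L$.

*Step 6: curves and round spheres.* Here $A=aI$ on $T$, so $h=-\frac a2\langle u,\nabla K\rangle$. The function $b(p)=2\langle\nu,p\rangle/|p|^2$ is smooth on $M-x$, with $b(0)=a$. On a round sphere it is constant. On a curve, its numerator and denominator are $s^2$ times smooth functions of the arclength $s$, and the second of these functions equals $1$ at $s=0$.

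Extend $b$ to $C_c^\infty(\mathbb R^d)$ and use $B=bI$ in (11). Write $b(p)-a=\sum_lp_l\,b^{(l)}(p)$, where $b^{(l)}(p)=\int_0^1\partial_lb(sp)\,ds$ is bounded together with all its derivatives. We can now take
$$E_R=g_R-h=-\frac1{2R}\sum_lb^{(l)}(u/R)\,u_l\langle u,\nabla K(u)\rangle ,$$
so that $\|E_R\|\le C/R$. As $\rho_L(t)\le2\pi^2t^2/L^3$, we obtain $\varepsilon_L^2\le CL^{-3}$. ∎

### Proofs of Theorems 1 and 2

For the lower bounds, scale $f$ so that $\sum_{n\ge1}b_n=1$. Then $J/V\ge J$ by (6).

If $W_\nu>0$, Lemmas 1 and 2(i) give $J_\nu\ge(\inf_nc_n)^2/\sup_nv_n>0$. This proves Theorem 1(a). Along a diffuse sequence, $\sum b_nc_n\to1$ and $\sum b_nv_n\to1/W_\nu$, so $\liminf J_\nu\ge W_\nu$. Summing over a basis of $N$ proves Theorem 1(b).

By (5) and (6), $1\le\sum b_nn^2\le\Lambda^2$. Since $1+\log n\le\log\Lambda+n/\Lambda$, Minkowski's inequality gives
$$\sum_{n\ge1} b_n(1+\log n)^2\le(1+\log\Lambda)^2 .$$
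Lemmas 1 and 2(ii) now give the lower bound of Theorem 2.

For the upper bounds, note that $K_L(0)=1$ and $|K_L|\le1$. For $p\ne0$ we have $K_L(p)\to0$, because $K$ vanishes at infinity. By dominated convergence, $V\to1$ under $\Pi_L$ and every $b_n$, including $b_0$, tends to zero. So the priors are diffuse, and Theorem 1(c) follows from Lemma 3 and part (b).

On a curve or a round sphere, $W_\nu=0$, and the numbers $\|A\|_{\rm op}^2$ sum to $|\kappa|^2$ over a basis of $N$. Also $\mathbb E|\nabla f(x)|^2\le e^{2L}\,\mathbb E|\xi|^2$. Lemma 3 then gives the rest of Theorem 2. ∎

### Proof of Theorem 3

*Step 1: geometry.* Fix $x=X(u)$. The tangent space consists of the matrices $uw^\top+wu^\top$ with $w\perp u$. Within the matrix subspace, the normal space in $S$ is the space $N_0$ of trace-free symmetric matrices on $u^\perp$.

For $v=tu+w\in S^m$ with $w\perp u$, put
$$Y(v)=ww^\top-\frac{|w|^2}mI_{u^\perp},\qquad\text{so that}\qquad|Y(v)|^2=\frac{m-1}m(1-t^2)^2 .$$
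Then $\langle X(u),X(v)\rangle=\beta^2t^2-1/m$, and the normal component of $X(v)$ is $\beta Y(v)$.

For unit $e\perp u$, the curve $X(u\cos s+e\sin s)$ has speed $\sqrt2\beta$. Its normal acceleration at $s=0$ is $2\beta Y(e)$. The curvature vectors are therefore $Y(e)/\beta$, which have mean zero and length $\kappa_m$. Hence $W=m^2\kappa_m^2/4$, as stated.

Any manifold with $|\kappa|\le\kappa_m$ has $W\le m^2\kappa_m^2/4$. By Theorem 1(c), it only remains to prove that $J\ge WV$ on the Veronese manifold.

*Step 2: a test statistic.* The function $g=f\circ X$ is even and isotropic on $S^m$, with kernel $\tilde k(t)=k(\beta^2t^2-1/m)$. By (5),
$$\mathbb E[\nabla_\perp f(x)\,g(v)]=\frac{\tilde k'(t)}{2\beta t}\,Y(v).$$

Let $v$ be uniform on the hemisphere $t>0$. Then $t$ has density $\sigma(t)\propto(1-t^2)^{(m-2)/2}$ on $[0,1]$. Put $\Sigma(t)=\int_0^t\sigma$ and
$$Z(g)=\mathbb E_v\Big[\frac{t\,\Sigma(t)}{(1-t^2)^2\sigma(t)}\,Y(v)\,\big(g(v)-g(u)\big)\Big]\in N_0 .$$
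The integral converges absolutely and is bounded by $C\,\mathrm{Lip}(g)\int_0^1(1-t^2)^{-1/2}dt$. It depends only on $f|_M$. Integration by parts gives
$$\mathbb E\langle G,Z(g)\rangle=\frac{m-1}{2\beta m}\int_0^1\tilde k'\Sigma\,dt=\frac{m-1}{2\beta m}\Big(\tilde k(1)-\int_0^1\tilde k\sigma\,dt\Big)=\frac{m-1}{2\beta m}\,V.\tag{13}$$

*Step 3: reduction to one harmonic.* Let $Q_j$ be the Gegenbauer polynomials of $S^m$, with $Q_j(1)=1$. Schoenberg's theorem gives $\tilde k=\sum_{j\text{ even}}a_jQ_j$ with $a_j\ge0$, and $V=\sum_{j\ge2}a_j$. Let $g_j$ be a centred Gaussian spherical harmonic with covariance $Q_j$. Expanding the second moments of the increments of $g$ gives
$$\mathbb E|Z(g)|^2=\sum_{j\ge2\text{ even}}a_j\,\mathbb E|Z(g_j)|^2.\tag{14}$$
The interchange is valid because, by Cauchy–Schwarz, the series is dominated by $\|g(v)-g(u)\|_2\|g(v')-g(u)\|_2$.

Fix an even $j\ge2$ and put $\lambda=j(j+m-1)>2m$. Let $\mathcal H$ be the trace-free Hessian of $g_j$ at $u$. Bochner's formula on $S^m$ gives $\mathbb E|\nabla^2g_j(u)|^2=\lambda^2-(m-1)\lambda$. Subtracting the trace part $\lambda^2/m$ gives
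$$\mathbb E|\mathcal H|^2=\frac{m-1}m\lambda(\lambda-m).$$
Differentiating $Q_j(\langle u,v\rangle)$ twice in $u$ gives $\mathbb E[\mathcal H\,g_j(v)]=Q_j''(t)Y(v)$. Hence
$$\mathbb E\langle\mathcal H,Z(g_j)\rangle=\frac{m-1}mI_j,\qquad I_j:=\int_0^1t\,\Sigma(t)\,Q_j''(t)\,dt .$$

Both $Z$ and the trace-free Hessian at $u$ are linear maps from harmonics of degree $j$ to $N_0$. Both commute with the stabiliser $O(m)$ of $u$. Under $O(m)$, the harmonics of degree $j$ on $S^m$ split into one copy of the harmonics of each degree $0,\dots,j$ on $S^{m-1}$. These summands are absolutely irreducible and pairwise inequivalent [16], and $N_0$ is isomorphic to the one of degree two. By Schur's lemma, $Z(g_j)$ is a fixed scalar multiple of $\mathcal H$. Therefore
$$\mathbb E|Z(g_j)|^2=\frac{(\mathbb E\langle\mathcal H,Z(g_j)\rangle)^2}{\mathbb E|\mathcal H|^2}=\frac{m-1}m\cdot\frac{I_j^2}{\lambda(\lambda-m)}.\tag{15}$$

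*Step 4: a bound at every frequency.* We have $Q_j'(1)=\lambda/m$ and $\int_0^1Q_j\sigma\,dt=0$. Two integrations by parts give
$$I_j=\frac\lambda m-1-\delta_j,\qquad\delta_j:=\int_0^1t\,Q_j'(t)\,\sigma(t)\,dt .$$
The polynomial $Q_j'$ is a positive multiple of a Gegenbauer polynomial of $S^{m+2}$, so it is a positive definite kernel on $S^m$. By the Schur product theorem, so is $tQ_j'(t)$. This function is even and its mean over $S^m$ is $\delta_j$, so $\delta_j\ge0$.

On the other hand, $\delta_j\le Q_j'(1)=\lambda/m\le2(\lambda/m-1)$, because $\lambda>2m$. Thus $|I_j|\le(\lambda-m)/m$. By (14) and (15),
$$\mathbb E|Z(g)|^2\le\frac{m-1}{m^3}\,V .$$
Combining this with (13) by Cauchy–Schwarz, we conclude that
$$J\ge\frac{(m-1)^2V^2}{4\beta^2m^2}\cdot\frac{m^3}{(m-1)V}=\frac{m^2(m-1)}{4(m+1)}\,V.\qquad∎$$
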